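# The Minimax Width of Confidence Bands for Distribution Functions under Known Measurement Error of Order One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniform inference on the distribution function of $X^*$ from a sample of $X=X^*+\epsilon$. The error distribution is known, and its characteristic function is nonvanishing and decays regularly like $|\omega|^{-1/2}$. This case lies between the Donsker theory for rougher errors and the Gumbel theory for smoother ones. For bounded densities of $X^*$ whose Fourier transform is $O(|\omega|^{-\gamma})$, we prove that the minimax width of a confidence band on a compact interval is of order $n^{-1/2}\log n$, and we find the exact constant for every $\gamma>0$. The constant changes form at $\gamma=1/2$, $(1+\sqrt5)/4$ and $3/2$. An explicit nonlinear band attains it. When $\gamma>1/2$, the deconvolution kernel estimator with a nonrandom bandwidth $h\gg(\log n)^2/n$ does not. We also show that the sup-norm deviation of the undersmoothed kernel estimator has a half-normal limit when the density of $X$ is positive on the interval and has a single peak of power type there.

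## 1. Introduction

We ask how accurately the cumulative distribution function (cdf) $F$ of a latent variable $X^*$ can be recovered, uniformly over a compact interval, from observations of $X=X^*+\epsilon$. For ordinary smooth errors the answer depends on the exponent $\beta$ in $|f_\epsilon^{\rm ft}(\omega)|\asymp|\omega|^{-\beta}$. When $\beta<1/2$, Söhl and Trabs (2012) proved a Donsker theorem. When $\beta>1/2$, Adusumilli, Otsu and Whang (hereafter AOW) justified bootstrap bands around the estimator of Hall and Lahiri (2008), and obtained a Gumbel limit for its studentized maximal deviation. Neither theory covers $\beta=1/2$, which includes $\chi^2_1$ errors. The variance constant in the Gumbel theorem of AOW is infinite there.

Some upper bounds are available at this index. Dattner, Goldenshluger and Juditsky (2011) obtained the pointwise rate $(\log n/n)^{1/2}$, but their lower bound requires $\beta>1/2$. Dattner, Reiß and Trabs (2016) obtained the same pointwise rate under local Hölder conditions, and the uniform rate $n^{-1/2}\log n$ for quantiles. They noted that their lower bound leaves a logarithmic gap at $\beta=1/2$. We know of no published sup-norm lower bound beyond $n^{-1/2}$ in this case.

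This paper makes three contributions, all for a known error distribution with $\beta=1/2$. First, we prove a lower bound over the class given by the boundedness and Fourier decay conditions that AOW place on $X^*$. Every estimator has worst-case error at least an explicit multiple of $n^{-1/2}\log n$, with probability tending to one.

Second, we construct a band that attains this bound, including the constant. The kernel estimator has the optimal rate, but its constant is too large whenever the Fourier decay exponent $\gamma$ exceeds $1/2$. At $\gamma=1$ the optimal band is asymptotically about 32% narrower.

Third, we describe the maximal deviation of the kernel estimator. Its error is a logarithmically correlated process. If the density of $X$ has a single peak of power type, the deviation is asymptotically half-normal. If also $\gamma>1$, the bootstrap band of AOW is asymptotically exact for suitable bandwidths.

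Exact sup-norm constants over Hölder classes go back to Korostelev (1993), Donoho (1994), and Korostelev and Nussbaum (1999). Lounici and Nickl (2011) found sup-norm rates for density deconvolution. In those problems a single resolution level determines the answer. Here a number of levels proportional to $\log n$ contribute equally, and the least favorable signals are dense at coarse levels and sparse at fine ones. Van Es and Gugushvili (2008) found a different non-Gumbel limit for density deconvolution with super smooth errors.

Section 2 gives the setup (Section 2.1) and the minimax theorem (Section 2.2). Section 3 treats the kernel estimator. Appendix A proves the theorems, using lemmas collected in Appendix B.

## 2. Main result

### 2.1. Setup and estimator

Let $X_1,\dots,X_n$ be independent copies of $X=X^*+\epsilon$, where $\epsilon$ is independent of $X^*$. Write $F$ and $f$ for the cdf and density of $X^*$, and $f_X=f*f_\epsilon$ for the density of $X$. Let $g^{\rm ft}(\omega)=\int e^{\mathrm i\omega x}g(x)dx$ and $\psi=f_\epsilon^{\rm ft}$. Fix a compact interval $\mathcal T$ of positive length, with sup-norm $\|\cdot\|_{\mathcal T}$.

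**Assumption CR.** (i) $\psi$ is known, has no zeros, and is three times continuously differentiable, with $|\psi^{(k)}(\omega)|\le C(1+|\omega|)^{-1/2-k}$ for $0\le k\le3$. (ii) For some $\tau,\delta_0>0$,
$$\{\pi|\omega||\psi(\omega)|^2\}^{-1}=\tau^2+O(|\omega|^{-\delta_0})\quad\text{as }|\omega|\to\infty .$$

Examples are the symmetrized gamma law $\psi(\omega)=(1+\omega^2)^{-1/4}$, with $\tau^2=1/\pi$, and the $\chi_1^2$ law, with $\tau^2=2/\pi$. Symmetry is not needed. Since $\psi\notin L_2$, the error density is necessarily unbounded, unlike in AOW.

For $\gamma>0$, $L>1$ and $M>0$, let
$$\mathcal F_0=\{F:\ f\le M,\ \ |f^{\rm ft}(\omega)|\le L(1+|\omega|)^{-\gamma}\text{ for all }\omega\}.$$
These are uniform versions of the boundedness and decay conditions on $f$ in Assumption C of AOW. The noise level depends on the height of $f_X$. We therefore fix $0<B\le\sup_{\mathcal F_0}\|f_X\|_\infty$ and work with
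$$\mathcal F=\{F\in\mathcal F_0:\|f_X\|_{\mathcal T}\le B\}.$$
The largest admissible $B$ gives $\mathcal F=\mathcal F_0$.

**Assumption K.** $K^{\rm ft}$ is real, even, three times continuously differentiable and supported on $[-1,1]$. For some $q>\gamma+1$, $|1-K^{\rm ft}(\omega)|\le C|\omega|^q$.

This covers the kernels $K^{\rm ft}(\omega)=(1-\omega^q)_+^{q'}$ of AOW for even $q>\gamma+1$ and $q'\ge4$. For a bandwidth $h\in(0,1/2]$, the kernel estimator is
$$\tilde F_h(t)=\frac12+\frac1n\sum_{i=1}^n\mathbb L_h(t-X_i),\qquad 
\mathbb L_h(x)=-\frac1\pi\int_0^\infty {\rm Im}\Big\{\frac{e^{-\mathrm i\omega x}}{\psi(\omega)}\Big\}\frac{K^{\rm ft}(h\omega)}{\omega}d\omega .$$
By Fourier inversion, its mean is $F_h=F*h^{-1}K(\cdot/h)$. Uniformly over $\mathcal F_0$,
$$\|F_h-F\|_\infty\le Ch^{\gamma\vee1},\qquad \|F_h-F\|_2^2\le Ch^{2\gamma+1}.\tag{1}$$
Indeed, the transform of $F_h-F$ has modulus $|1-K^{\rm ft}(h\omega)||f^{\rm ft}(\omega)|/|\omega|$, which gives the bounds involving $\gamma$. The bound $Ch$ follows from $f\le M$ and $\int|xK(x)|dx<\infty$.

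### 2.2. Minimax width

Define
$$\rho_n=\tau\sqrt{2B}\,\frac{\log n}{\sqrt n},\qquad \bar s=\frac1{2(\gamma\vee1)},\qquad 
\kappa(\gamma)=\max_{0\le s\le\bar s}\frac{s+\sqrt{s\min\{s,\,1-2\gamma s\}}}2 .$$
The objective equals $s$ for $s\le1/(2\gamma+1)$. Beyond that point it equals $\{s+\sqrt{s(1-2\gamma s)}\}/2$. This function is concave, with maximizer $1/\{2g(g-1)\}$, where $g=\sqrt{1+2\gamma}$. Comparing the maximizer with $1/(2\gamma+1)$ and $\bar s$ gives
$$\kappa(\gamma)=\begin{cases}
1/2,&0<\gamma\le\frac12,\\[2pt]
(1+\sqrt{2-2\gamma})/4,&\frac12\le\gamma\le\frac{1+\sqrt5}4,\\[2pt]
(1+\sqrt{1+2\gamma})/(8\gamma),&\frac{1+\sqrt5}4\le\gamma\le\frac32,\\[2pt]
1/(2\gamma+1),&\gamma\ge\frac32 .
\end{cases}$$

To construct the band, fix an integer $J\ge2$. Put $s_j=j\bar s/J$ for $0\le j\le J$, and for $j\ge1$ put
$$h_j=n^{-s_j},\qquad a_j=\min\{s_j,\ 1-(2\gamma+1)s_{j-1}+s_j\}.$$
Let $\mathcal C_n(t)$ be the convex hull of $\bigcup_{j=1}^J\mathcal I_j(t)$, where
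$$\mathcal I_j(t)=\big[\tilde F_{h_j}(t)\pm(\sqrt{s_ja_j}+J^{-1})\rho_n\big]\cap\bigcap_{k=j+1}^J\big[\tilde F_{h_k}(t)\pm(s_k+J^{-1})\rho_n\big].\tag{2}$$
The band uses $\gamma$ and $B$, but not $L$ or $M$.

**Theorem 1.** *Suppose that Assumptions CR and K hold.*

*(i) For every $\kappa'<\kappa(\gamma)$,*
$$\sup_{\hat F}\ \inf_{F\in\mathcal F}P_F\{\|\hat F-F\|_{\mathcal T}\le\kappa'\rho_n\}\to0,$$
*where the supremum is over all estimators.*

*(ii) For every $\kappa'>\kappa(\gamma)$ and every sufficiently large fixed $J$, the interval $\mathcal C_n(t)$ has length at most $2\kappa'\rho_n$ for all $t$ and all samples, and*
$$\inf_{F\in\mathcal F}P_F\{F(t)\in\mathcal C_n(t)\text{ for all }t\in\mathcal T\}\to1 .$$

**Remark 1.** Part (i) also restricts bands of random width. Suppose a band has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F$, and apply (i) to its midpoint. For some $F_n\in\mathcal F$, its maximal half-width then exceeds $\kappa'\rho_n$ with probability at least $1-\alpha-o(1)$. Thus $\kappa(\gamma)\rho_n$ is the minimax half-width, to first order, at every confidence level.

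**Remark 2.** The constant has the following interpretation. In units of $\rho_n$, the noise at bandwidth $n^{-s}$ has maximum $s$ over $\mathcal T$. Over a prescribed set of $n^a$ points, its maximum is at most $\sqrt{sa}$. The Fourier condition allows detail of size $n^{-1/2}$ at this resolution at only about $n^{1-2\gamma s}$ points. A point without detail and with upward noise $s$ can be confused with a point that has detail and downward noise $\sqrt{sa}$. An estimator must then err by half the sum.

Similar sums govern support recovery for independent normal means (Butucea, Ndaoud, Stepanova and Tsybakov, 2018). The fine part of our prior resembles the hidden paths of Arias-Castro, Candès, Helgason and Zeitouni (2008). The intersections in (2) follow Lepski (1990) and Goldenshluger and Nemirovski (1997). The shorter first interval and the union over $j$ are what yield the exact constant.

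**Remark 3.** Theorem 1 also holds if the Fourier bound in $\mathcal F_0$ is replaced by the Sobolev bound $\int(1+\omega^2)^{\gamma-1/2}|f^{\rm ft}|^2\le L^2$ of Dattner, Goldenshluger and Juditsky (2011). Part (ii) uses smoothness only through (1), which remains true. In part (i), the base density lies strictly inside the Sobolev ball. Moreover, (7) below holds with a slightly larger $\gamma$, so the perturbations have vanishing Sobolev norm.

## 3. Case of the kernel estimator

Let $S_n=\|\tilde F_h-F\|_{\mathcal T}$ and $\lambda=\log(1/h)$. Let $\tilde F_h^\#$ be the estimator computed from a nonparametric bootstrap sample. For $\alpha\in(0,1)$, let $\tilde c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\tilde F^\#_h-\tilde F_h\|_{\mathcal T}$.

**Assumption P.** There are $t_0\in\mathcal T$ and $\zeta,c,C>0$ such that $c|t-t_0|^\zeta\le f_X(t_0)-f_X(t)\le C|t-t_0|^\zeta$ for all $t\in\mathcal T$.

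A unique interior maximum with negative second derivative corresponds to $\zeta=2$.

**Theorem 2.** *Suppose that Assumptions CR and K hold. Fix $F\in\mathcal F_0$ with $f_X>0$ on $\mathcal T$. Let $h=O(n^{-\bar s})$ and $nh/(\log n)^2\to\infty$.*

*(i) The studentized deviation satisfies*
$$\frac{\sqrt n}{\tau}\big\|f_X^{-1/2}(\tilde F_h-F)\big\|_{\mathcal T}=\sqrt2\Big(\lambda-\frac34\log\lambda\Big)+O_p(1).$$

*(ii) Under Assumption P,*
$$\sqrt{\frac{\zeta}{\log\lambda}}\left[\frac{\sqrt n\,S_n}{\tau\sqrt{f_X(t_0)}}-\sqrt2\Big\{\lambda-\Big(\frac34+\frac1\zeta\Big)\log\lambda\Big\}\right]\overset d\to|N(0,1)| .$$

*(iii) If Assumption P holds and also $\sqrt n\,h/\log n\to\infty$, which is possible when $\gamma>1$, then $P\{S_n\le\tilde c_\alpha\}\to1-\alpha$.*

**Remark 4.** The maximum of $1/h$ independent normal variables of variance $\lambda$ has $1/4$ in place of the $3/4$ in (i). Dependence therefore changes the centering by a diverging amount. In (ii), the maximum is attained within distance $O_p(\lambda^{-1/\zeta})$ of $t_0$, and the normal variable is the standardized average error over such a window. We do not identify a limit law for the $O_p(1)$ term in (i).

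**Corollary 1.** *Suppose that Assumptions CR and K hold. For all nonrandom bandwidths $h\le1/2$ with $nh/(\log n)^2\to\infty$, and every $\kappa'<\bar s$,*
$$\inf_{F\in\mathcal F}P_F\{S_n\le\kappa'\rho_n\}\to0.$$
*For $h=n^{-\bar s}$ and $\kappa'>\bar s$, this infimum tends to one.*

**Remark 5.** The ratio of the optimal width to the best kernel width is thus $\kappa(\gamma)/\bar s$. It equals one exactly when $\gamma\le1/2$. Its minimum is $(1+\sqrt3)/4\approx0.683$, attained at $\gamma=1$, and it equals $2\gamma/(2\gamma+1)$ for $\gamma\ge3/2$. These are asymptotic comparisons on a logarithmic scale, and we make no claim about moderate samples. Unknown $\psi$ and adaptation to $\gamma$ are not treated here.

## Appendix A. Proofs of theorems

**Notation.** The constants $c,C>0$ may change from line to line. Let $Z_h=\sqrt n(\tilde F_h-F_h)$ and $m(\omega)=\mathrm i/\{\omega\psi(\omega)\}$. Then $\mathbb L_h$ is the principal value inverse transform of $m(\omega)K^{\rm ft}(h\omega)$. Assumption CR gives
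$$|m^{(k)}(\omega)|\le C\frac{(1+|\omega|)^{1/2}}{|\omega|^{1+k}}\quad(k\le3),\qquad |m(\omega)|^2=\frac{\pi\tau^2}{|\omega|}+O(|\omega|^{-1-\delta_0})\quad(|\omega|\ge1).\tag{3}$$

Fix an integer $R>\gamma+6$. Let $u$ be a compactly supported $C^R$ wavelet with $R$ vanishing moments, such that the functions $u_{jk}=2^{j/2}u(2^j\cdot-k)$, $j,k\in\mathbb Z$, form an orthonormal basis of $L_2$ (Daubechies, 1992). Define real functions $v_{jk}$ by $v_{jk}^{\rm ft}=m\,u_{jk}^{\rm ft}/\tau$, so that $\tau v_{jk}'*f_\epsilon=u_{jk}$. This is a vaguelette–wavelet system in the sense of Abramovich and Silverman (1998).

### A.1. Proof of Theorem 1 (i)

We may take $\kappa'>0$. By continuity, choose $0<a<s<\bar s$ with $a<1-2\gamma s$ and $s+\sqrt{sa}>2\kappa'$. Then choose $0<y<\sqrt{2a/s}$ and $0<b<B$ so close to their upper limits that
$$\mu s>2r,\qquad\text{where }\mu=\sqrt2+y,\quad r=\kappa'\sqrt{2B/b}.\tag{4}$$
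Since $sy^2/2<a$, we can also fix $\nu$ with
$$(s-a)y^2/2<\nu<a-ay^2/2.\tag{5}$$

**Step 1: a base density.** Take a member of $\mathcal F_0$ with $\|f_X\|_\infty>b$. Convolve it with a normal density narrow enough to preserve this inequality. Let $w$ be a Student $t_2$ density with scale so large that $\|w\|_\infty<\min(b,M)$ and $\sup_\omega(1+|\omega|)^\gamma|w^{\rm ft}(\omega)|<L$. This is possible because $L>1$.

By continuity in the mixing weight, some mixture $f_0$ of these two densities, with positive weight on $w$, has $b<\|f_0*f_\epsilon\|_\infty<B$. Let $F^0$ be its cdf and let $p_0=f_0*f_\epsilon$. For some $c>0$,
$$c(1+|x|)^{-3}\le f_0(x)\le M-c,\qquad |f_0^{\rm ft}(\omega)|\le(L-c)(1+|\omega|)^{-\gamma},\qquad p_0\le B-c.\tag{6}$$
Also, $f_0^{\rm ft}$ decays exponentially, and $p_0$ is smooth and positive.

After translations, we may assume that $0$ is interior to $\mathcal T$ and $p_0(0)>b$. Fix $j_0\ge0$ so large that $I=[0,2^{-j_0})\subset\mathcal T$, and that $p_0\ge b$ on a compact interval $I'\supset I$ containing the supports of all $u_{jk}$ with $j\ge j_0$ and $k2^{-j}\in I$.

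For a finite array $\theta$ with such indices, put
$$G_\theta=\sum\theta_{jk}v_{jk},\qquad g_\theta=\sum\theta_{jk}u_{jk},\qquad F^\theta=F^0+\tau\sqrt{b/n}\,G_\theta .$$
The derivative $f_\theta$ of $F^\theta$ satisfies $f_\theta*f_\epsilon=p_0+\sqrt{b/n}\,g_\theta$.

**Step 2: the prior.** Let $j_1=\lfloor a\log_2n\rfloor$ and $j_2=\lfloor s\log_2n\rfloor$. Divide the middle half of $I$ into consecutive half-open dyadic cells $D_1,\dots,D_N$ of length $2^{-j_1}$, with centers $t_i$. In the middle half of $D_i$, take a grid $\mathcal U_i$ of $N'=2^{j_2-j_1-1}$ points with spacing $2^{-j_2}$. Thus $N\asymp n^a$ and $N'\asymp n^{s-a}$. The prior has two independent parts.

- *Coarse part.* For $j_0\le j<j_1$ and $k2^{-j}\in I$, the $\theta_{jk}$ are independent centered normal variables with variance $\sqrt{\log n}$.
- *Fine part.* For each cell, independently draw $\xi_i$ uniformly from $\{-1,0,1\}$ and $U_i$ uniformly from $\mathcal U_i$. For $j_1\le j<j_2$ and $k2^{-j}\in D_i$, set $\theta_{jk}=\mu\xi_iv_{jk}(U_i)$.

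All other coefficients are zero. By Lemma 3 (a), the fine coefficients are bounded.

**Step 3: the prior concentrates on $\mathcal F$.** Let $\Theta_n$ be the set of arrays in the support of the prior such that
$$\max_{j,k}|\theta_{jk}|\le2(\log n)^{3/4},\qquad \sup_x\Big|\sum_k\theta_{jk}e^{\mathrm ikx}\Big|\le2^{(j\wedge j_1)/2}\log n\quad\text{for all }j .$$
The first condition has probability tending to one by the normal tail bound.

For the second, condition on the $U_i$. At a fine level, each cell contributes $\xi_i$ times a bounded number, by Lemma 3 (a). Hence, at every level and for fixed $x$, the real and imaginary parts of the sum are sub-Gaussian with variance proxy $C2^{j\wedge j_1}\sqrt{\log n}$. The sum exceeds half the stated bound with probability at most $C\exp\{-c(\log n)^{3/2}\}$. Under the first condition, its derivative in $x$ is $O(n\log n)$. A union bound over the levels and a grid of mesh $n^{-2}$ in $[0,2\pi]$ now gives $P(\Theta_n)\to1$.

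We have $(1+|\omega|)^{\gamma+1/2}|u^{\rm ft}(2^{-j}\omega)|\le C2^{j(\gamma+1/2)}$. So for $\theta\in\Theta_n$,
$$(1+|\omega|)^\gamma|f_\theta^{\rm ft}-f_0^{\rm ft}|(\omega)\le\frac{C\log n}{\sqrt n}\sum_{j_0\le j<j_2}2^{(j\wedge j_1)/2+j\gamma}\le Cn^{(a+2\gamma s-1)/2}\log n\to0.\tag{7}$$
Lemma 3 (a) also gives
$$|f_\theta-f_0|(x)\le Cn^{s-1/2}(\log n)(1+|x|)^{-3},\qquad \int(f_\theta-f_0)=0.$$
Since $s<1/2$, (6) shows that $F^\theta\in\mathcal F$ for all $\theta\in\Theta_n$ when $n$ is large.

**Step 4: reduction to normal means.** We use the theorem of Nussbaum (1996). Consider densities $p$ on $[0,1]$ that are uniformly bounded away from zero and lie in a fixed Hölder ball of exponent greater than $1/2$. Then the Le Cam distance between an i.i.d. sample of size $n$ and the observation $\sqrt{p(t)}\,dt+(4n)^{-1/2}dW(t)$ tends to zero.

Transform the $X_i$ by the cdf $P_0$ of $p_0$. The transformed density is $1+\varrho_\theta\circ P_0^{-1}$, where $\varrho_\theta=\sqrt{b/n}\,g_\theta/p_0$ is supported in $I'$. Choose $\alpha'\in(1/2,1)$ with $s(\alpha'+1/2)<1/2$. On $\Theta_n$, the Hölder norm of $\varrho_\theta\circ P_0^{-1}$ of order $\alpha'$ is at most $Cn^{s(\alpha'+1/2)-1/2}\log n\to0$. So the theorem applies.

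Moreover, $\sqrt n\|\varrho_\theta\|_\infty^2\le Cn^{s-1/2}(\log n)^2\to0$. Replacing $\sqrt{1+\varrho_\theta}$ by $1+\varrho_\theta/2$ therefore changes the Gaussian law by $o(1)$ in total variation. In the original coordinate, the resulting observation is
$$g_\theta(x)\,dx+\sqrt{p_0(x)/b}\,dW(x).$$
Only $I'$ is informative, and there $p_0/b\ge1$. This observation can thus be produced by adding independent noise to $g_\theta\,dx+dW$. In the latter model, the following variables are sufficient:
$$Y_{jk}=\theta_{jk}+z_{jk},\qquad z_{jk}\text{ independent }N(0,1).\tag{8}$$

The loss bound $\kappa'\rho_n$ for $F^\theta$ corresponds to $r\log n$ for $G_\theta$. It therefore suffices to show that every sequence of possibly randomized estimators $\hat G$ in (8) satisfies
$$P\Big\{\theta\in\Theta_n,\ \max_i\max_{t\in\mathcal U_i}|\hat G(t)-G_\theta(t)|\le r\log n\Big\}\to0\tag{9}$$
under the joint law of the prior and the data. Below, conditioning on $Y$ includes any auxiliary randomization.

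**Step 5: the posterior.** Given $Y$, the coarse coefficients and the pairs $(\xi_i,U_i)$ are mutually independent. The coarse coefficients are normal with a common variance tending to one. Write the coarse part of $G_\theta(t_i)$ as $c_i(Y)+W_i$, where $c_i(Y)$ is its posterior mean. By Lemma 3 (c) and (d), $W$ is conditionally centered Gaussian with
$${\rm Cov}(W_i,W_k\mid Y)=\log\frac N{1+|i-k|}+o(\log N).$$

For $t\in\mathcal U_i$, let $V(t)=\sum v_{jk}(t)Y_{jk}$ and $\sigma^2(t)=\sum v_{jk}(t)^2$, with both sums over the fine indices of $D_i$. The likelihood ratios of $\xi_i=\pm1$ against $\xi_i=0$ are
$$\Lambda_i^\pm=\frac1{N'}\sum_{t\in\mathcal U_i}\exp\{\pm\mu V(t)-\mu^2\sigma^2(t)/2\}.$$
Call cell $i$ *ambiguous* if $\Lambda_i^+\ge5n^{-\nu}$ and $\Lambda_i^++\Lambda_i^-\le4$. In such a cell,
$$P(\xi_i=0\mid Y)\ge1/5,\qquad P(\xi_i=1\mid Y)\ge n^{-\nu}.\tag{10}$$

Suppose $\xi_i=0$. By Lemma 3, $V$ satisfies the covariance condition of Lemma 4 with $N'$ in place of $N$. Hence $\max V\ge(\sqrt2-o_p(1))\log N'$, uniformly in $i$. Keeping only the corresponding term of $\Lambda_i^+$ gives
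$$\frac{\log\Lambda_i^+}{\log N'}\ge-1+\sqrt2\mu-\frac{\mu^2}2-o_p(1)=-\frac{y^2}2-o_p(1).$$
By (5), the first condition for ambiguity then holds with probability tending to one. The second holds with probability at least $1/2$ by Markov's inequality, because $E[\Lambda_i^\pm\mid\xi_i=0]=1$.

Unconditionally, the cells are therefore independently ambiguous with probability at least $1/6-o(1)$. With probability tending to one, at least $N/7$ of them are ambiguous.

**Step 6: conclusion.** Let $G_i$ and $\hat G_i$ be the maxima of $G_\theta$ and $\hat G$ over $\mathcal U_i$. On $\Theta_n$, the coarse part of $G_\theta$ varies by $O((\log n)^{3/4})$ over a cell, by Lemma 3 (a). By Lemma 3 (c) and (d), the fine part at $t\in\mathcal U_i$ equals
$$\mu\xi_i\log\frac{2^{-j_1}}{|t-U_i|+2^{-j_2}}+O(1).$$
Thus, uniformly over cells with $\xi_i\in\{0,1\}$,
$$G_i=c_i(Y)+W_i+\xi_i\,\mu(s-a)\log n+o(\log n).\tag{11}$$

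Fix $Y$ with at least $N/7$ ambiguous cells. Let $A_i=\hat G_i-c_i(Y)$, and let $\bar A$ be a median of these numbers over the ambiguous cells. Let $S^+$ and $S^-$ consist of the ambiguous cells with $A_i\ge\bar A$ and $A_i\le\bar A$, respectively. Both sets are determined by $Y$ and have at least $N/14$ elements.

Fix $x<\sqrt2$ and use (10) to apply Lemma 4 twice. First apply it to $-W$ on $S^+$ with $d=1$. Then apply it to $W$ on $S^-$ with $d=1-\nu/a$, which exceeds $y^2/2$ by (5). With posterior probability tending to one, uniformly in $Y$, there exist

- $i\in S^+$ with $\xi_i=0$ and $W_i\le-x\log N$;
- $k\in S^-$ with $\xi_k=1$ and $W_k\ge y\log N$.

If also $\theta\in\Theta_n$, then (11) and $A_i\ge A_k$ yield
$$(\hat G_i-G_i)+(G_k-\hat G_k)\ge\{(x+y)a+\mu(s-a)-o(1)\}\log n .$$
By (4), the right side exceeds $2r\log n$ when $x$ is close to $\sqrt2$ and $n$ is large. This is incompatible with the event in (9), which proves (9). ∎

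### A.2. Proof of Theorem 1 (ii)

Take $x\in\mathcal I_j(t)$ and $x'\in\mathcal I_k(t)$ with $j\le k$. Comparing both with $\tilde F_{h_k}(t)$ and using $a_k\le s_k$ gives
$$|x-x'|\le(s_k+\sqrt{s_ka_k}+2/J)\rho_n .$$
Also $a_k\le\min\{s_k,1-2\gamma s_k\}+(2\gamma+1)/J$. So the length of $\mathcal C_n(t)$ is at most $\{2\kappa(\gamma)+O(J^{-1/2})\}\rho_n$.

For coverage, let $\Delta_j=F_{h_j}-F_{h_{j-1}}$ for $j\ge2$. Let $j(t)$ be the largest $j$ with $|\Delta_j(t)|>n^{-1/2}$, and put $j(t)=1$ if there is none. This index is nonrandom. By (1) and telescoping,
$$|F_{h_k}(t)-F(t)|\le(J+C)n^{-1/2}=o(\rho_n)\quad\text{for all }k\ge j(t).\tag{12}$$

Partition the line into intervals $Q$ of length $h_j$. The transform of $\Delta_j$ vanishes outside $[-1/h_j,1/h_j]$, so $\|\Delta_j'\|_2\le\|\Delta_j\|_2/h_j$. By (1),
$$\sum_Q\sup_Q\Delta_j^2\le h_j^{-1}\|\Delta_j\|_2^2+2\|\Delta_j\|_2\|\Delta_j'\|_2\le Ch_{j-1}^{2\gamma+1}/h_j .$$
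Hence the set $\mathcal T_j=\{t\in\mathcal T:j(t)=j\}$ meets at most $Cnh_{j-1}^{2\gamma+1}/h_j$ of these intervals. It also meets at most $C/h_j$ of them. It is therefore covered by $Cn^{a_j}$ intervals of length $h_j$, and this is true for $j=1$ as well.

By Lemma 2, with probability tending to one uniformly over $\mathcal F$, for every $j\le J$,
$$\sup_{\mathcal T_j}|\tilde F_{h_j}-F_{h_j}|\le\Big(\sqrt{s_ja_j}+\frac1{2J}\Big)\rho_n,\qquad 
\|\tilde F_{h_j}-F_{h_j}\|_{\mathcal T}\le\Big(s_j+\frac1{2J}\Big)\rho_n .$$
On this event, (12) gives $F(t)\in\mathcal I_{j(t)}(t)$ for every $t\in\mathcal T$ when $n$ is large. ∎

### A.3. Proof of Theorem 2

We use Theorem 1.1 of Acosta (2014) in dimension one. Suppose that centered continuous Gaussian processes $H_\delta$ on $[0,1]$ satisfy
$$|{\rm Cov}(H_\delta(x),H_\delta(x'))+\log(\delta\vee|x-x'|)|\le C_0,$$
and $E\{H_\delta(x)-H_\delta(x')\}^2\le C_0|x-x'|/\delta$ whenever $|x-x'|\le\delta$. Then, for all small $\delta$ and all $z\ge0$,
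$$P\{|\max H_\delta-\Gamma(\delta)|\ge z\}\le Ce^{-cz},\qquad \Gamma(\delta)=\sqrt2\Big\{\log\frac1\delta-\frac34\log\log\frac1\delta\Big\},\tag{13}$$
where $c$ and $C$ depend only on $C_0$.

**Proof of (i).** The coupling step follows AOW. Let $\alpha_n$ be the empirical process of the $X_i$. Integration by parts gives $Z_h(t)=\int\mathbb L_h'(t-x)\alpha_n(x)dx$. By Komlós, Major and Tusnády (1975), there are Brownian bridges $\mathbb B_n$ with $\|\alpha_n-\mathbb B_n\circ F_X\|_\infty=O_p(n^{-1/2}\log n)$. Put
$$\mathcal G(t)=\int\mathbb L_h'(t-x)\,\mathbb B_n(F_X(x))\,dx .$$
This process has the same covariance as $Z_h$. Lemma 1 gives $\|\mathbb L_h'\|_1\le Ch^{-1/2}$, so $\|Z_h-\mathcal G\|_{\mathcal T}=o_p(1)$. By (1), $\sqrt n\|F_h-F\|_\infty=O(1)$.

Let $H=\mathcal G/(\tau\sqrt{f_X})$. Lemma 1 (a) and (c) give
$${\rm Cov}(H(t),H(t'))=-\log(|t-t'|+h)+O(1).\tag{14}$$
For $|t-t'|\le h$, Lemma 1 (a) and the bound $\|\mathbb L_h'\|_2\le C/h$ give
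$$E\{H(t)-H(t')\}^2\le C|t-t'|^2/h^2+C\lambda|t-t'|\le C|t-t'|/h.$$
After rescaling $\mathcal T$ to $[0,1]$, we apply (13) to $H$ and $-H$. This proves (i).

**Proof of (ii).** Divide $\mathcal T$ into consecutive intervals $Q_k$ of equal length $\ell\asymp\lambda^{-1/\zeta}$, indexed by integers so that $t_0\in Q_0$. Let $V_k$ be the average of $H$ over $Q_k$. Integrating (14) shows that ${\rm Var}\,V_k$ and ${\rm Cov}(V_k,H(t))$, for $t\in Q_k$, both equal $\log(1/\ell)+O(1)$. It also shows that
$${\rm Var}(V_k-V_0)\le2\log(1+|k|)+C .$$

Consequently, $\pm(H-V_k)$ on $Q_k$, rescaled to $[0,1]$, satisfies the conditions for (13) with $\delta=h/\ell$ and a constant independent of $k$. Since (13) applies to any choice of one interval for each $n$, it holds for all $k$ once $n$ is large. Writing $\Gamma_n=\Gamma(h/\ell)$, we obtain
$$\Big|\sup_{Q_k}|H|-\Gamma_n-|V_k|\Big|\le R_k,\qquad P(R_k\ge z)\le Ce^{-cz}.$$

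Let $\varpi=\{f_X/f_X(t_0)\}^{1/2}$. Assumption P gives $\varpi\ge1-C/\lambda$ on $Q_0$, and $\varpi\le1-c(|k|-1)_+^\zeta/\lambda$ on $Q_k$. Since $\Gamma_n\asymp\lambda$,
$$\sup_{Q_k}\varpi|H|\le\Gamma_n+|V_0|+\big\{R_k+|V_k-V_0|-c(|k|-1)_+^\zeta\big\}.$$
The probability that the term in braces exceeds $z\ge0$ for some $k$ is at most
$$C\sum_{k\in\mathbb Z}\Big[e^{-c\{z+(|k|-1)_+^\zeta\}}+\exp\Big\{-c\frac{\{z+(|k|-1)_+^\zeta\}^2}{\log(2+|k|)}\Big\}\Big].$$
This bound does not depend on $n$ and tends to zero as $z\to\infty$. The interval $Q_0$ provides the matching lower bound. Therefore
$$\frac{\sqrt n\,S_n}{\tau\sqrt{f_X(t_0)}}=\|\varpi H\|_{\mathcal T}+O_p(1)=\Gamma_n+|V_0|+O_p(1).$$
Finally, $\Gamma_n=\sqrt2\{\lambda-(3/4+1/\zeta)\log\lambda\}+O(1)$, and $V_0$ is centered normal with variance $\zeta^{-1}\log\lambda+O(1)$. This proves (ii).

**Proof of (iii).** The bootstrap empirical process can be represented as an independent uniform empirical process composed with the empirical cdf $F_{X,n}$. Couple the uniform process with a bridge $\mathbb B_n^\#$ independent of the data. Lévy's modulus of continuity and $\|F_{X,n}-F_X\|_\infty=O_p(n^{-1/2})$ show that the bootstrap process is within $O_p(n^{-1/4}\sqrt{\log n})$ of $\mathbb B_n^\#\circ F_X$.

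By assumption, $h^{-1/2}n^{-1/4}\sqrt{\log n}\to0$. So $\sqrt n(\tilde F_h^\#-\tilde F_h)$ is uniformly within $o_p(1)$ of a copy of $\mathcal G$ independent of the data. Its sup-norm then has the limit in (ii) conditionally, in probability. The limiting cdf is continuous and strictly increasing on $[0,\infty)$, so the normalized quantile converges and (iii) follows. ∎

### A.4. Proof of Corollary 1

The last assertion follows from (1) and Lemma 2 with $a=s=\bar s$. For the first, pass to a subsequence along which $\lambda/\log n\to s\in[0,1]$. Take $F^0$ and $I$ from Step 1 of Section A.1, with $\bar s\sqrt{b/B}>\kappa'$.

Suppose $s\ge\bar s$. The bias at $F^0$ is $O(h^q)=o(n^{-1/2})$. The proof of Theorem 2 (i), applied on the closure of $I$, gives $S_n\ge\{s\sqrt{b/B}-o_p(1)\}\rho_n$.

Suppose $s<\bar s$. Take a real Schwartz function $\Phi$ with $\Phi(0)=1$ and transform supported in $2\le|\omega|\le3$. By (6), both functions $F^0\pm ch^{\gamma\vee1}\Phi(\cdot/h)$ belong to $\mathcal F$ for a small fixed $c$. Smoothing at bandwidth $h$ removes the added term. For one of the signs, the bias at $0$ is therefore at least $ch^{\gamma\vee1}\gg\rho_n$ in absolute value. The standard deviation is $O(\sqrt{\log n/n})$ by Lemma 1, so Chebyshev's inequality completes the proof. ∎

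## Appendix B. Lemmas

### B.1. Lemmas on the kernel estimator

Assumptions CR and K are in force.

**Lemma 1.** *Uniformly over $F\in\mathcal F_0$ and $h\le1/2$:*

*(a) $|f_X(x)-f_X(x')|\le C|x-x'|^{1/2}$.*

*(b) $|\mathbb L_h|\le Ch^{-1/2}$, and $|\mathbb L_h^{(k)}(x)|\le C(|x|+h)^{-1/2-k}$ for $k=1,2$.*

*(c) For $t,t'\in\mathcal T$, ${\rm Cov}(Z_h(t),Z_h(t'))=-\tau^2f_X(t)\log(|t-t'|+h)+O(1)$.*

*Proof.* Take a smooth even dyadic partition of unity $\{\chi_j\}_{j\ge0}$, with $\chi_0=1$ near zero and $\chi_j$ supported on $|\omega|\asymp2^j$ for $j\ge1$. Suppose a function supported in the support of $\chi_j$ has $k$th derivative $O(2^{j(p-k)})$ for $k\le3$. Three integrations by parts bound its inverse transform by
$$C2^{j(p+1)}(1+2^j|x|)^{-3}.\tag{15}$$

(a) By (15), the inverse transform of $\chi_j\psi$ has $L_1$ norm $O(2^{-j/2})$, and its derivative has $L_1$ norm $O(2^{j/2})$. Hence
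$$\|f_\epsilon(\cdot+x)-f_\epsilon\|_1\le C\sum_j\min(2^{-j/2},2^{j/2}|x|)\le C|x|^{1/2}.$$
Now use $f\le M$.

(b) Write $\mathbb L_h=\mathbb L_h^0+\mathbb L_h^1$, where $\mathbb L_h^0$ is the piece with $j=0$. Its transform is $\mathrm i\chi_0(\omega)/\omega$ plus a uniformly bounded function of fixed compact support, so $\mathbb L^0_h$ is uniformly bounded. Its first two derivatives are $O((1+|x|)^{-3})$ by (15). For the remaining pieces, use (3) and sum (15) over $2^j\le C/h$. This gives the stated derivative bounds, and also
$$|\mathbb L_h^1(x)|\le C(|x|+h)^{-1/2}(1+|x|)^{-5/2}.$$

(c) The last bound gives $\|\mathbb L_h^1\|_1\le C$. Since $f_X\le M$, the covariance equals
$$\int\mathbb L_h^1(t-x)\mathbb L_h^1(t'-x)f_X(x)dx+O(1).$$
By (a), $|f_X(x)-f_X(t)||\mathbb L_h^1(t-x)|\le C$. So $f_X(x)$ can be replaced by $f_X(t)$ at a cost of $O(1)$. By Plancherel's identity and (3), the remaining integral is
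$$\tau^2\int_1^{1/h}\frac{\cos\{\omega(t-t')\}}\omega d\omega+O(1)=-\tau^2\log(|t-t'|+h)+O(1).\qquad∎$$

**Lemma 2.** *Fix $0<s\le1/2$, $a\ge0$ and $\eta>0$, and let $h=n^{-s}$. Uniformly over $F\in\mathcal F$ and nonrandom sets $A\subset\mathcal T$ covered by $Cn^a$ intervals of length $h$,*
$$P_F\Big\{\sup_A|\tilde F_h-F_h|>(\sqrt{sa}+\eta)\rho_n\Big\}\to0 .$$

*Proof.* By Lemma 1, $Z_h(t)$ is a sum of independent centered terms bounded by $Cn^{-1/4}$. Its variance is at most $\tau^2Bs\log n+C$. Bernstein's inequality gives
$$P\{|Z_h(t)|>(\sqrt{sa}+\eta/2)\sqrt n\rho_n\}\le2n^{-(\sqrt{sa}+\eta/2)^2/s+o(1)}=o(n^{-a}).$$
Apply this at one point of $A$ in each covering interval that meets $A$.

It remains to control the oscillation within intervals. The variable $hZ_h'(t)$ has bounded variance and summands $O(n^{-1/4})$, while $h|Z_h''|\le Cn^{5/4}$ always. Bernstein's inequality on a grid of mesh $n^{-2}$ gives $h\|Z_h'\|_{\mathcal T}\le C\sqrt{\log n}$ with probability tending to one uniformly. This is negligible compared with $\sqrt n\rho_n$. ∎

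### B.2. Lemmas for the lower bound

**Lemma 3.** *Under Assumption CR, the following hold uniformly in all arguments, for integers $j\ge0$ and $0\le l\le l'$.*

*(a) $|v_{jk}(t)|+2^{-j}|v_{jk}'(t)|\le C(1+|2^jt-k|)^{-3}$.*

*(b) $\sum_{l\le j<l'}\sum_kv_{jk}(t)^2=(l'-l)\log2+O(1)$.*

*(c) If $|t-t'|\le2^{-l}$, then*
$$\sum_{l\le j<l'}\sum_kv_{jk}(t)v_{jk}(t')=\log\frac{2^{-l}}{|t-t'|+2^{-l'}}+O(1).$$

*(d) If $t$ is in the middle half of an interval $D$ of length $2^{-l}$, then $\sum_{j\ge l}\sum_{k2^{-j}\notin D}|v_{jk}(t)|\le C$.*

*Proof.* (a) A change of variables gives
$$v_{jk}(t)=\frac1{2\pi\tau}\int e^{-\mathrm ix(2^jt-k)}\,2^{j/2}m(2^jx)\,u^{\rm ft}(x)\,dx .\tag{16}$$
By (3), the $p$th derivative of $2^{j/2}m(2^jx)$ is at most $C|x|^{-1-p}(1+|x|)^{1/2}$ for $p\le3$. The function $u^{\rm ft}$ vanishes to order $R$ at zero. It and its derivatives are $O(|x|^{-R})$ at infinity. Three integrations by parts in (16), and in its derivative with respect to $t$, give (a).

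(b) For a symmetric frequency set $E$, let $v_{jk}^E$ be the integral (16) restricted to $2^jx\in E$. Periodize the integrand, and apply Parseval's identity for Fourier series and the Cauchy–Schwarz inequality. Since $\sum_{p\in\mathbb Z}|u^{\rm ft}(x+2\pi p)|$ is bounded, this gives
$$\sum_k|v_{jk}^E(t)|^2\le C\int_E|m(\omega)|^2|u^{\rm ft}(2^{-j}\omega)|d\omega\qquad(j\in\mathbb Z).\tag{17}$$

Take $E=\{2^l\le|\omega|<2^{l'}\}$. The numbers $v^E_{jk}(t)$ are the wavelet coefficients of a reflected translate of the inverse transform of $m1_E/\tau$. By (3),
$$\sum_{j,k\in\mathbb Z}|v_{jk}^E(t)|^2=\frac1{2\pi\tau^2}\int_E|m|^2=(l'-l)\log2+O(1).$$

Now use $|u^{\rm ft}(x)|\le C\min(x^2,x^{-2})$ in (17). For $j\notin[l,l')$, the $\ell_2$ norm of $(v^E_{jk}(t))_k$ is at most $C(2^{-|j-l|}+2^{-|j-l'|})$. For $j\in[l,l')$, applying (17) to the complement of $E$ gives the same bound for $(v_{jk}(t)-v_{jk}^E(t))_k$. These bounds are summable in $j$, and the $\ell_2$ norm of $(v_{jk}(t))_k$ is bounded by (a). This proves (b).

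(c) Let $l''=\min\{l',\lfloor\log_2(1/|t-t'|)\rfloor\}$. By (a), replacing $t'$ by $t$ at a level $j<l''$ changes its contribution by $O(2^j|t-t'|)$. A level $l''\le j<l'$ contributes $O((1+2^j|t-t'|)^{-3})$. Both errors sum to $O(1)$, and (b) applies to the levels $l\le j<l''$.

(d) By (a), level $j$ contributes $O(4^{l-j})$. ∎

The last lemma finds high points of a logarithmically correlated field in a randomly thinned set. Its proof adapts the moment method for Gaussian multiplicative chaos (Kahane, 1985). See Daviaud (2006) for related results on high points.

**Lemma 4.** *Let $W_1,\dots,W_N$ be centered and jointly Gaussian, with covariances $C_{ik}=\log\{N/(1+|i-k|)\}+o(\log N)$ uniformly. Fix $c,d\in(0,1]$, and let $S\subset\{1,\dots,N\}$ have at least $cN$ elements. Retain the elements of $S$ independently of each other and of $W$, each with probability at least $cN^{d-1}$. Call the retained set $S'$. For every $0<x<\sqrt{2d}$,*
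$$P\Big\{\max_{i\in S'}W_i\ge x\log N\Big\}\to1,$$
*uniformly in $S$ and the retention probabilities.*

*Proof.* By further thinning, assume that every retention probability equals $cN^{d-1}$. Bernstein's inequality and a union bound show that, with probability tending to one, $|S'|\ge c^2N^d/2$ and every interval of $\ell$ integers contains at most $C(\ell N^{d-1}+\log N)$ retained points. Fix such an $S'$. For $1\le\ell\le2N$, the fraction of $S'$ in any interval of at most $2\ell$ integers is then at most $N^{o(1)}(\ell/N)^d$.

Choose $x<x'<z<\sqrt{2d}$, and then $p\in(0,1)$ with $z^2(1+p)/2\le d$. Put
$$M_k=e^{zW_k-z^2C_{kk}/2},\qquad \Xi=|S'|^{-1}\sum_{k\in S'}M_k.$$
We claim that $E\,\Xi^{1+p}\le N^{o(1)}$. Tilting the Gaussian law by $M_i$ gives
$$E\,\Xi^{1+p}=\frac1{|S'|}\sum_{i\in S'}E\Big(\frac1{|S'|}\sum_{k\in S'}e^{z^2C_{ik}}M_k\Big)^p.\tag{18}$$

Fix $i$. For dyadic $1\le\ell<2N$, let $\Xi_\ell$ be the part of $\Xi$ with $\ell/2<1+|k-i|\le\ell$, and put $\Upsilon=\log(N/\ell)$. Let $V$ be the average of $W_k$ over all $k\in\{1,\dots,N\}$ with $1+|k-i|\le\ell$. Both ${\rm Var}\,V$ and ${\rm Cov}(V,W_k)$, for these $k$, equal $\Upsilon+o(\log N)$. Hölder's inequality gives
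$$\begin{aligned}
E\,\Xi_\ell^p&\le\big(E\,\Xi_\ell e^{-z(1-p)V}\big)^p\big(Ee^{zpV}\big)^{1-p}\\
&\le N^{o(1)}\exp\Big[\Upsilon\Big\{-pd-\frac{pz^2(1-p^2)}2+\frac{z^2p^2(1-p)}2\Big\}\Big]\\
&=N^{o(1)}\exp\Big[-p\Upsilon\Big\{d+\frac{z^2(1-p)}2\Big\}\Big].
\end{aligned}$$
On the indices of $\Xi_\ell$ we have $e^{z^2C_{ik}}\le N^{o(1)}e^{z^2\Upsilon}$. Since $t\mapsto t^p$ is subadditive, each expectation on the right of (18) is at most
$$N^{o(1)}\sum_\ell\exp\big[p\Upsilon\{z^2(1+p)/2-d\}\big]\le N^{o(1)}.$$
This proves the claim.

Let $\mathcal E=\{\max_{S'}W\ge x'\log N\}$. Under the tilt by $M_k$, the variable $W_k$ has mean $(z+o(1))\log N$ and variance $O(\log N)$. Hence $E[\Xi1_{\mathcal E}]\to1$. Hölder's inequality and the claim now give $P(\mathcal E)\ge N^{-o(1)}$.

By Gaussian concentration, for each $\eta>0$, the maximum over $S'$ deviates from its mean by more than $\eta\log N$ with probability at most $2N^{-\eta^2/2+o(1)}$. Its mean must therefore be at least $(x'-o(1))\log N$. A second use of concentration gives the result. ∎

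## References

Abramovich, F. and B. W. Silverman (1998) Wavelet decomposition approaches to statistical inverse problems, *Biometrika*, 85, 115–129.

Acosta, J. (2014) Tightness of the recentered maximum of log-correlated Gaussian fields, *Electronic Journal of Probability*, 19; arXiv:1311.2000.

Adusumilli, K., Otsu, T. and Y.-J. Whang, Inference on distribution functions under measurement error, SIER Working Paper 108, Seoul National University.

Arias-Castro, E., Candès, E. J., Helgason, H. and O. Zeitouni (2008) Searching for a trail of evidence in a maze, *Annals of Statistics*, 36, 1726–1757.

Butucea, C., Ndaoud, M., Stepanova, N. A. and A. B. Tsybakov (2018) Variable selection with Hamming loss, *Annals of Statistics*, 46, 1837–1875.

Dattner, I., Goldenshluger, A. and A. Juditsky (2011) On deconvolution of distribution functions, *Annals of Statistics*, 39, 2477–2501.

Dattner, I., Reiß, M. and M. Trabs (2016) Adaptive quantile estimation in deconvolution with unknown error distribution, *Bernoulli*, 22, 143–192.

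Daubechies, I. (1992) *Ten Lectures on Wavelets*, SIAM.

Daviaud, O. (2006) Extremes of the discrete two-dimensional Gaussian free field, *Annals of Probability*, 34, 962–986.

Donoho, D. L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probability Theory and Related Fields*, 99, 145–170.

Goldenshluger, A. and A. Nemirovski (1997) On spatially adaptive estimation of nonparametric regression, *Mathematical Methods of Statistics*, 6, 135–170.

Hall, P. and S. N. Lahiri (2008) Estimation of distributions, moments and quantiles in deconvolution problems, *Annals of Statistics*, 36, 2110–2134.

Kahane, J.-P. (1985) Sur le chaos multiplicatif, *Annales des Sciences Mathématiques du Québec*, 9, 105–150.

Komlós, J., Major, P. and G. Tusnády (1975) An approximation of partial sums of independent RV's and the sample DF. I, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 111–131.

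Korostelev, A. P. (1993) An asymptotically minimax regression estimator in the uniform norm up to an exact constant, *Theory of Probability and Its Applications*, 38, 737–743.

Korostelev, A. and M. Nussbaum (1999) The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli*, 5, 1099–1118.

Lepski, O. V. (1990) A problem of adaptive estimation in Gaussian white noise, *Teoriya Veroyatnostei i ee Primeneniya*, 35, 459–470.

Lounici, K. and R. Nickl (2011) Global uniform risk bounds for wavelet deconvolution estimators, *Annals of Statistics*, 39, 201–231.

Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white noise, *Annals of Statistics*, 24, 2399–2430.

Söhl, J. and M. Trabs (2012) A uniform central limit theorem and efficiency for deconvolution estimators, *Electronic Journal of Statistics*, 6, 2486–2518.

van Es, B. and S. Gugushvili (2008) Weak convergence of the supremum distance for supersmooth kernel deconvolution, *Statistics & Probability Letters*, 78, 2932–2938.
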